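# Sharp Consistency Conditions for Regression Estimation by Normalized Radial Basis Function Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine when empirical risk minimization over normalized radial basis function networks is universally consistent. The networks have $k_n$ nodes, weights bounded by $B_n$, and unrestricted centers and receptive fields. For a family of kernels including the naive, Epanechnikov and Gaussian kernels, all approximate minimizers are universally consistent if and only if $k_nB_n^2\log n/n\to0$ in dimension $d\ge2$, and if and only if $k_nB_n^2\log B_n/n\to0$ in dimension one. The conditions for weak and strong consistency coincide.**

***Index Terms*—Covering numbers, least squares, necessary and sufficient conditions, normalized radial basis function networks, universal consistency.**

## I. Introduction

Normalized radial basis function (NRBF) networks, which go back to Moody and Darken [18], predict by averaging finitely many weights in proportions that depend on the input. A network with $k$ nodes is a function on $\mathbb R^d$ of the form

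$$f(x)=\frac{\sum_{i=1}^k w_iK(q_i(x))}{\sum_{i=1}^kK(q_i(x))},\qquad q_i(x)=(x-c_i)^TA_i(x-c_i),\tag{1}$$

where $0/0=0$. We write $\mathcal F(k,L,R,B)$ for the networks with at most $k$ nodes that meet the following requirements.

i) Kernel: $K:[0,\infty)\to[0,1]$ is fixed, left-continuous, nonincreasing, not constant on $(0,\infty)$, and scaled so that $K(0)=1$.

ii) Centers: $\|c_i\|\le R$.

iii) Receptive fields: $A_i$ is symmetric and positive definite, with eigenvalues at most $L$.

iv) Weights: $|w_i|\le B$.

We allow $L=R=\infty$, and denote this unrestricted class by $\mathcal F(k,B)$. Put $s=\sup\{v:K(v)>0\}\in(0,\infty]$ and $\phi=-\log K$. A kernel is of *window type* if its positive values are bounded away from zero.

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. with $\boldsymbol EY^2<\infty$. Let $\mu$ be the law of $X$ and $r(x)=\boldsymbol E[Y\mid X=x]$. The $L_2$ norms for $\mu$ and for the empirical measure $\mu_n$ are $\|\cdot\|_\mu$ and $\|\cdot\|_n$. Throughout,

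$$\mathcal F_n=\mathcal F(k_n,L_n,R_n,B_n),\qquad k_n,L_n,R_n,B_n\to\infty,$$

where $L_n$ and $R_n$ may be infinite. The empirical risk $J_n(f)=n^{-1}\sum_{j\le n}|f(X_j)-Y_j|^2$ need not attain its infimum. We therefore call a measurable estimate $\hat f_n\in\mathcal F_n$ an **empirical risk minimizer (ERM)** if

$$J_n(\hat f_n)\le\inf_{f\in\mathcal F_n}J_n(f)+\eta_n\tag{2}$$

for deterministic tolerances $0\le\eta_n\to0$. It is **strongly (weakly) consistent** if $\|\hat f_n-r\|_\mu\to0$ almost surely (in probability). Consistency is **universal** if it holds whenever $\boldsymbol EY^2<\infty$.

Empirical risk minimization over growing classes was analyzed by Lugosi and Zeger [17], and for unnormalized radial networks by Krzyżak *et al.* [12]. Xu *et al.* [21] treated NRBF networks centered at data points. The work closest to ours is that of Krzyżak and Schäfer [14], who learn all parameters. Their Theorem 1 gives weak consistency under

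$$\frac{B_n^4k_n}{n}\log(B_n^2k_n)\to0\qquad\text{or}\qquad\frac{B_n^4k_n}{n}\log\frac{B_n^2}{K(4R_n^2L_n)}\to0.\tag{3}$$

The first condition is for window-type kernels. The second is for $s=\infty$ and requires bounded $X$. They state a further growth condition for strong consistency. For kernels such as Epanechnikov's, their Theorem 2 modifies the criterion and assumes that $X$ has a bounded density. Later papers [13], [15], of which we have seen only the abstracts, study convergence and its rates.

Gaussian NRBF networks are also softmax-gated mixtures of constant experts. The covering bounds for such mixtures in [9], [19] use bounded parameter sets. For unrestricted parameters, o-minimality gives finite complexity for each $k$ (see, e.g., [11]), and the method of Karpinski and Macintyre [10] gives pseudo-dimension $O(k^4)$ for the Gaussian kernel. The order $k\log k$ is known for the VC-dimension of the related nearest-prototype rules when $d\ge4$ [1], [4]. We know of no earlier necessary and sufficient condition for the consistency of (2).

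We replace $B_n^4$ by $B_n^2$ in (3). Under a tail condition satisfied by the usual kernels, we also remove all restrictions on $X$, the centers and the receptive fields. For light-tailed kernels we then prove matching converses. Section II states the results, Section III develops the tools, and Section IV contains the proofs.

## II. Conditions for Consistent Estimation

Only ratios of kernel values enter (1), so we place our condition on these ratios. We say that $K$ has a **regular tail** if there are $a\in\mathbb R$, $\gamma\in(0,1]$, $C_0\ge1$ and a nonincreasing $G:(0,\infty)\to[0,1]$ such that, for $0<u<s$ and $t,t'>0$,

$$\left|\frac{K(u+t\sigma(u))}{K(u)}-G(t)\right|\le\frac{C_0}{(1+\phi(u))^{\gamma}},\qquad|G(t)-G(t')|\le C_0\left|\log\frac t{t'}\right|^\gamma.\tag{4}$$

Here $\sigma(u)=u^a$ if $s=\infty$, and $\sigma(u)=(s-u)^a$ otherwise. This is a quantitative form of the excess-over-threshold approximation of extreme value theory [20]. By Lemma 1 below, it covers:

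- all window-type kernels, including the naive kernel $\mathbf 1_{[0,1]}$;
- the kernels $(1-v)_+^p$, $p>0$ (Epanechnikov for $p=1$), the triangular and tricube kernels, and the bump $e^{-v/(1-v)}\mathbf 1_{[0,1)}(v)$;
- the kernels $\exp(-v^p)$ (Gaussian for $p=1$) and $(1+v)^{-p}$, for every real $p>0$.

**Theorem 1:** a) Let $K$ have a regular tail. If

$$\frac{k_nB_n^2\log n}{n}\to0,\tag{5}$$

then every ERM is strongly universally consistent. Moreover, whether or not (5) holds, if $n\ge2$ and $|Y|\le B_n$ almost surely, then

$$\boldsymbol E\|\hat f_n-r\|_\mu^2\le C\left(\inf_{g\in\mathcal F_n}\|g-r\|_\mu^2+\eta_n+\frac{k_nB_n^2\log n}{n}\right),\tag{6}$$

where $C$ depends only on $d$ and $K$.

b) Let $K$ be any kernel with $s=\infty$, let $L_n,R_n$ be finite, and put $\Lambda_n=\phi(4R_n^2L_n)$. If

$$\frac{k_nB_n^2}{n}\min\{\log(n+\Lambda_n),\ \log B_n+\Lambda_n\}\to0,\tag{7}$$

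then every ERM is strongly consistent whenever $X$ is bounded and $\boldsymbol EY^2<\infty$.

The two conditions in (3) imply (5) and (7), respectively. Thus Theorem 1 contains [14, Theorem 1] for every kernel satisfying i).

For the converse, call the tail **light** if $\inf_{0<v<s}K(2v)/K(v)=0$. This holds for all kernels of bounded support and for $\exp(-v^p)$.

**Theorem 2:** Let $d\ge2$, $L_n=R_n=\infty$, and let $K$ have a light tail. Let $X$ be uniform on $[0,1]^d$ and $Y=0$. For any positive tolerances $\eta_n\to0$ there is an ERM such that, for all large $n$,

$$\boldsymbol P\left(\|\hat f_n-r\|_\mu^2\ge cB_n^2\min\left\{1,\frac{k_n\log n}{n}\right\}\right)\ge\frac1{24},\tag{8}$$

where $c>0$ is absolute. If $s<\infty$, one may take $\eta_n=0$. Consequently, for a regular and light tail the following are equivalent:

1. Condition (5) holds.
2. Every ERM is strongly universally consistent.
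3. Every ERM is weakly universally consistent.

On the line the threshold is different.

**Theorem 3:** Let $d=1$, $L_n=R_n=\infty$, and $K=K_0H$. Here $K_0(v)$ is $\mathbf 1_{[0,1]}(v/b)$, $(1-v/b)_+^p$ or $e^{-v/b}$ with $b,p>0$, and $H$ has bounded variation on $[0,\infty)$ and $\inf H>0$. Then statements 2 and 3 above are each equivalent to

$$\frac{k_nB_n^2\log B_n}{n}\to0.\tag{9}$$

The tail condition in Theorem 1a) cannot be omitted, even for analytic kernels within a constant factor of the Gaussian.

**Proposition 1:** Let $K(v)=e^{-v}(1+\frac12\sin v)$, let $X$ be uniform on $[0,1]^d$, and let $Y=0$. For any $k_n\ge2$, $B_n\ge1$ and positive tolerances, some ERM over $\mathcal F(k_n,B_n)$ is not weakly consistent.

*Examples:* For the Gaussian kernel, (3) requires $B_n^4k_nR_n^2L_n/n\to0$ and bounded $X$, whereas (5) involves neither $R_n$, $L_n$ nor $X$. For the naive, Epanechnikov and Gaussian kernels with unrestricted parameters, the choice $k_n\sim n^\alpha$, $B_n=n^\beta$ makes every ERM universally consistent exactly when $\alpha+2\beta<1$. The choice $k_n\sim n/\log n$, $B_n=\log\log n$ does so exactly when $d=1$.

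## III. Tools for the Proofs

Constants denoted by $C$ depend only on $d$ and $K$ and may change from line to line.

### A. Regular Tails

Put $y(v)=v$ if $s=\infty$, and $y(v)=1/(s-v)$ otherwise.

**Lemma 1:** Each of the following implies a regular tail. The asymptotics are for $v\uparrow s$, and $c,p,\beta>0$.

a) $K$ is of window type.

b) $K(v)=cy^{-p}(1+O(y^{-\beta}))$.

c) $\phi$ is continuously differentiable near $s$ and $\phi'(v)=cy^b(1+O(y^{-\beta}))$, where $b>-1$ if $s=\infty$ and $b>1$ otherwise.

*Proof:* Wherever $\phi(u)$ is bounded, the first inequality in (4) holds for large $C_0$. This proves a), with $G=0$. In the other cases it leaves only large $y=y(u)$.

In b), take $a=1$, and $G(t)=(1+t)^{-p}$ if $s=\infty$, $G(t)=(1-t)_+^p$ otherwise. The error in (4) is $O(y^{-\beta})$ uniformly in $t$, while $\phi(u)=O(\log y)$.

In c), take $\sigma=y^{-b}$ and $G(t)=e^{-ct}$. Let $\alpha=b+1$ if $s=\infty$ and $\alpha=b-1$ otherwise, so that $\phi(u)=O(y^\alpha)$. For $t\le y^{\alpha/2}$ we have $y(u+t\sigma(u))/y(u)=1+O(y^{-\alpha/2})$. Hence

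$$\phi(u+t\sigma(u))-\phi(u)=ct\,(1+O(y^{-\beta'})),\qquad\beta'=\min\{\beta,\alpha/2\}.$$

As $te^{-ct/2}$ is bounded, the error in (4) is $O(y^{-\beta'})$. For larger $t$, both terms being compared are $O(y^{-\beta'})$ by monotonicity.

Each of these functions $G$ is bounded and Hölder continuous in $\log t$, so (4) holds for small enough $\gamma$. □

### B. Covering Numbers

Let $N_p(\epsilon,\mathcal F,x_1^n)$ be the $\epsilon$-covering number of $\mathcal F$ in the empirical $L_p$ norm on $x_1,\dots,x_n$. We use two elementary facts.

First, $N$ affine functions on $\mathbb R^W$ have at most $(2N+1)^W$ sign vectors in $\{-,0,+\}^N$. Indeed, the maximal number satisfies $F(N,W)\le F(N-1,W)+2F(N-1,W-1)$. Counting sign vectors in parameter space is a standard technique; see [7].

Second, if $|w_i|\le B$ and $\rho,\rho'$ are nonzero vectors with nonnegative entries, then

$$\left|\frac{\sum w_i\rho_i}{\sum\rho_i}-\frac{\sum w_i\rho_i'}{\sum\rho_i'}\right|\le2B\,\frac{\sum|\rho_i-\rho_i'|}{\sum\rho_i}.\tag{10}$$

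To see this, call the second average $\bar w$. The difference equals $\sum(w_i-\bar w)(\rho_i-\rho_i')/\sum\rho_i$.

The next lemma extends sign counting to logarithms of linear forms. It uses the maximal-volume bases known as barycentric spanners [2], and is in the spirit of Bergman's polyhedral description of logarithmic limit sets [3].

**Lemma 2:** Let $\ell_1,\dots,\ell_N$ be linear forms on $\mathbb R^W$ and $P\in\mathbb N$. There is a partition of $\mathbb R^W$ into at most $(42N^3W^2P)^W$ cells with the following properties. On each cell all $\ell_m$ have constant sign. Each cell has a set $\mathcal B$ of at most $W$ indices of forms that do not vanish there. For every $\ell_m$ not vanishing on the cell, there is $b(m)\in\mathcal B$ such that $\log|\ell_m/\ell_{b(m)}|$ varies by at most $W/P$ on the cell.

*Proof:* Given $\theta$, consider the normalized forms $\ell_m/\ell_m(\theta)$ with $\ell_m(\theta)\ne0$. Among them choose a basis of their span with maximal absolute determinant, breaking ties by a fixed rule. Let $\mathcal B$ be its index set. Write

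$$\ell_m=\sum_{b\in\mathcal B}t_{mb},$$

where $t_{mb}$ is a multiple of $\ell_b$ determined by $\mathcal B$. By Cramer's rule and maximality, the normalized forms have coordinates in $[-1,1]$ in the chosen basis. This says that

$$|t_{mb}(\theta)|\le|\ell_m(\theta)|.\tag{11}$$

Classify $\theta$ first by the signs of all $\ell_m$, then by $\mathcal B$, and then by the signs of all forms $t_{mb}-(h/P)t_{mb'}$ with integer $|h|\le P$. The number of cells is at most

$$(2N+1)^W(N+1)^W(6NW^2P+1)^W\le(42N^3W^2P)^W.$$

On a cell, the first index $b(m)$ maximizing $|t_{mb}|$ is constant, and $t_{m,b(m)}$ does not vanish. Each ratio $t_{mb}/t_{m,b(m)}$ stays in an interval of length $1/P$. Their sum $\ell_m/t_{m,b(m)}$ therefore varies by at most $W/P$. Its modulus is at least one by (11), so the logarithm of its modulus also varies by at most $W/P$. □

**Lemma 3:** Let $0<\epsilon\le B$.

a) If $K$ has a regular tail, then for arbitrary $x_1^n$,

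$$\log N_\infty(\epsilon,\mathcal F(k,B),x_1^n)\le Ck\log\frac{2nkB}{\epsilon}.$$

b) If $s=\infty$, $L,R<\infty$, all $\|x_j\|\le R$, and $\Lambda=\phi(4R^2L)$, then

$$\log N_\infty(\epsilon,\mathcal F(k,L,R,B),x_1^n)\le Ck\log\frac{2nkB(1+\Lambda)}{\epsilon}.$$

*Proof:* At the cost of a factor $k$ in the covering number, we consider exactly $k$ nodes. Let $\theta\in\mathbb R^W$ list the coefficients of the polynomials $q_i$, followed by a coordinate equal to one. Thus $W=k\binom{d+2}2+1$. The values $u_{ij}=q_i(x_j)$, and all constants, are linear forms in $\theta$.

Put $u_j=\min_iu_{ij}$. If $K(u_j)=0$, then $f(x_j)=0$. Otherwise

$$f(x_j)=\frac{\sum_iw_i\rho_{ij}}{\sum_i\rho_{ij}},\qquad\rho_{ij}=\frac{K(u_{ij})}{K(u_j)},\qquad\sum_i\rho_{ij}\ge1.\tag{12}$$

Set $\tau=1/\lceil20kB/\epsilon\rceil$. We partition the admissible $\theta$ so that each $\rho_{ij}$ varies by at most $5\tau$ on a cell.

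In case a), let $T=\lceil(C_0/\tau)^{1/\gamma}\rceil$. If $s<\infty$ and $K(s)>0$, increase the integer $T$, if necessary, to $\lfloor\phi(s)\rfloor+1$. In case b), let $T=\lfloor\Lambda\rfloor+1$.

1) *First partition.* Record the signs of all $u_{ij}-u_{i'j}$. Also record which of the sets

$$\{h\tau\le\phi<(h+1)\tau\}\quad(0\le h<T/\tau+1/\tau^2),\qquad\{T+1/\tau\le\phi<\infty\},\qquad\{\phi=\infty\}$$

contains each $u_{ij}$, where $h$ is an integer. These sets are intervals. The record is thus determined by the signs of at most $nk^2+nk(T/\tau+1/\tau^2+1)$ linear forms. It fixes the indices attaining $u_j$, and determines whether $\phi(u_j)$ lies in $[0,T)$, lies in $[T,\infty)$, or is infinite.

Suppose $\phi(u_j)<T$. If $\phi(u_{ij})<T+1/\tau$, the nonnegative number $\phi(u_{ij})-\phi(u_j)$ varies by at most $2\tau$, and hence so does $\rho_{ij}$. Otherwise $0\le\rho_{ij}\le e^{-1/\tau}\le\tau$. In case b) we have $u_j\le4R^2L$, so no further partition is needed.

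2) *Refinement in case a).* Suppose $T\le\phi(u_j)<\infty$. Then $0<u_j<s$. If $u_{ij}=u_j$, then $\rho_{ij}=1$ throughout the cell. Otherwise (4) gives $|\rho_{ij}-G(t_{ij})|\le\tau$, where

$$\log t_{ij}=\log|u_{ij}-u_j|-a\log|u_j-z|,$$

with $z=0$ if $s=\infty$ and $z=s$ otherwise.

Refine the partition by applying Lemma 2 to all forms $u_{ij}-u_{i'j}$ and $u_{ij}-z$, with

$$P=\lceil W(1+|a|)(C_0/\tau)^{1/\gamma}\rceil.$$

On a refined cell put $\xi=(\log|\ell_b(\theta)|)_{b\in\mathcal B}$. There are affine functions $\lambda_{ij}$, depending only on the cell, such that $|\log t_{ij}-\lambda_{ij}(\xi)|\le(\tau/C_0)^{1/\gamma}$. By (4),

$$|\rho_{ij}-G(e^{\lambda_{ij}(\xi)})|\le2\tau.$$

Refine once more by the integers $\lfloor G(e^{\lambda_{ij}(\xi)})/\tau\rfloor$. Since $G$ is monotone, they are determined by the signs of at most $nk/\tau$ affine functions of $\xi$. As $\xi$ has at most $W$ coordinates, each cell splits into at most $(2nk/\tau+1)^W$ parts. On each part, $\rho_{ij}$ varies by at most $5\tau$.

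3) *The cover.* Choose one admissible $\theta$ from each cell, and choose the weights from an $\epsilon/2$-net of $[-B,B]$. By (10) and (12), every network is approximated at every $x_j$ to within $10kB\tau+\epsilon/2\le\epsilon$. Multiplying the counts above, and using $W\le Ck$, gives both bounds. □

### C. A Denseness Result

The denseness proof in [14] divides by $\int K(\|x\|^2)dx$, which may be infinite. We use instead a duality argument of the type introduced by Cybenko [5].

**Lemma 4:** For every kernel satisfying i) and every probability measure $\mu$, the networks (1) are dense in $L_2(\mu)$.

*Proof:* We first show that the functions $K\circ q$, with $q$ as in (1), span a dense subspace. Let $g$ be orthogonal to all of them. For a unit vector $e$, let $\nu_e$ be the image of the finite signed measure $g\,d\mu$ under $x\mapsto e^Tx$. For $\lambda>0$ and $\mu(\{be\})=0$, take

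$$q(x)=\lambda^2(e^Tx-b)^2+\varepsilon\|x-be\|^2$$

and let $\varepsilon\downarrow0$. With $\psi(t)=K(t^2+)$, we obtain $\int\psi(\lambda(b-t))\,\nu_e(dt)=0$ for almost every $b$.

The distributional derivative of $\psi$ is a nonzero finite real measure. Its Fourier transform $\Psi$ is therefore nonzero at some pair $\pm\omega_0\ne0$. Differentiating in $b$ and transforming gives $\Psi(\omega/\lambda)\hat\nu_e(\omega)=0$ for all $\omega$ and $\lambda>0$. Hence $\hat\nu_e$ vanishes off the origin, and by continuity everywhere. Since $e$ is arbitrary, $g\,d\mu=0$.

It remains to approximate a function $g=\sum_{i\le k}v_iK(q_i)$ by networks. Choose $c$ with $\mu(\{c\})=0$ and $v_*>0$ with $K(v_*)>0$. Put $K_m(x)=K(\|x-c\|^2/m)$. For large $m$, we have $K(q_i)\le K_m$ outside a fixed ball and $K_m\ge K(v_*)$ inside it. Thus $K(q_i)\le K_m/K(v_*)$ everywhere.

Give node $i$ the weight $mK(0+)v_i$, and add $m$ copies of $K_m$ with weight zero. The resulting network is

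$$\frac{K(0+)\,g}{K_m+m^{-1}\sum_iK(q_i)}.$$

It is bounded by $\sum|v_i|/K(v_*)$ and converges to $g$ at every $x\ne c$. Dominated convergence completes the proof. □

### D. Variation on the Line

Write $\operatorname{TV}$ for pointwise total variation. We combine the representation of normalized weights by a random maximum (see Yellott [22]) with a bound of Davenport and Schinzel [6]. That bound says that a sequence on $m$ symbols, with no equal neighbors and no subsequence $i,j,i,j$ with $i\ne j$, has length at most $2m-1$.

**Lemma 5:** For the kernels of Theorem 3 and $d=1$, every $f\in\mathcal F(k,B)$ satisfies $\operatorname{TV}(f)\le CBk$.

*Proof:* Let $\pi_i(x)=K_0(q_i(x))/\sum_jK_0(q_j(x))$. We claim that for all $x_1<\dots<x_m$,

$$\sum_l\|\pi(x_{l+1})-\pi(x_l)\|_1\le4k.\tag{13}$$

For the indicator kernel this holds because $\pi$ changes at most $2k$ times.

For the other kernels, let $E_1,\dots,E_k$ be independent standard exponential variables. If $K_0(v)=e^{-v/b}$, put $P_i=-q_i/b-\log E_i$. If $K_0(v)=(1-v/b)_+^p$, put $P_i=E_i^{-1/p}(1-q_i/b)$ and add $P_0=0$. Let $\iota(x)$ be the smallest index maximizing $P_i(x)$. Unless all $K_0(q_i(x))$ vanish, this index minimizes $E_i/K_0(q_i(x))$. In either event, $\boldsymbol P(\iota(x)=i)=\pi_i(x)$ for $i\ge1$.

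For $i<j$, the set $\{P_j>P_i\}$ is an interval or the complement of one. It contains $\{\iota=j\}$ and misses $\{\iota=i\}$. So $\iota(x_1),\dots,\iota(x_m)$ has no alternation of length four, and changes at most $2k$ times. Since $\|\pi(x)-\pi(x')\|_1\le2\boldsymbol P(\iota(x)\ne\iota(x'))$, (13) follows.

Applying (10) to $\rho_i=\pi_iH(q_i)$ gives

$$|f(x)-f(x')|\le CB\Big(\|\pi(x)-\pi(x')\|_1+\sum_i|H(q_i(x))-H(q_i(x'))|\Big).$$

This also holds, trivially, if $\pi(x)$ or $\pi(x')$ is zero. Now use (13) and $\operatorname{TV}(H\circ q_i)\le2\operatorname{TV}(H)$. □

### E. Networks That Avoid the Sample

**Lemma 6:** Let $X$ be uniform on $[0,1]^d$ and let $K$ have a light tail. Let $k,S,D\in\mathbb N$ satisfy

$$S\ge192k,\qquad DSe^{-n/S}\ge2k.\tag{14}$$

Assume that either $D=1$, or $d\ge2$ and $2nD/S^2\le\log2$. For every $\eta>0$ there is a measurable, sample-dependent $f\in\mathcal F(k+1,B)$ with $\|f\|_n^2\le\eta$ and

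$$\boldsymbol P\left(\|f\|_\mu^2\ge\frac{B^2k}{32S}\right)\ge\frac1{24}.$$

If $s<\infty$, this holds with $\eta=0$.

*Proof:* Superscripts denote coordinates. Put $\delta=1/(2S)$ and consider the $DS$ slabs

$$\{x\in[0,1]^d:-\delta/2\le x^{(1)}+\vartheta x^{(2)}-b<\delta/2\},$$

where $\vartheta=l/(2D)$ for $0\le l<D$, and $b=\frac12+(j-\frac12)\delta$ for $1\le j\le S$. For $D=1$ the term with $x^{(2)}$ is absent. Each slab has measure $\delta$. Its *core*, defined with $\delta/4$ in place of $\delta/2$, has measure $\delta/2$. Parallel slabs are disjoint, and any other two meet in measure at most $2D\delta^2$.

A slab is empty of sample points with probability $p=(1-\delta)^n\ge e^{-n/S}$. Two distinct parallel slabs are both empty with probability at most $p^2$. For nonparallel slabs this probability is at most

$$(1-2\delta+2D\delta^2)^n\le p^2e^{8nD\delta^2}\le2p^2.$$

Let $N$ count the empty slabs, so that $\nu:=\boldsymbol EN=DSp\ge2k$. Then $\boldsymbol EN^2\le\nu+2\nu^2\le3\nu^2$. The Paley–Zygmund inequality gives $\boldsymbol P(N\ge\nu/2)\ge1/12$.

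Let $\Omega$ be the sum, over ordered pairs of distinct empty slabs, of the measure of the intersection of their cores. A point lies in at most $D$ cores, so

$$\boldsymbol E\Omega\le2p^2\cdot D\cdot DS\delta/2=\nu^2\delta/S.$$

By Markov's inequality, with probability at least $1/24$ we have both $N\ge\nu/2\ge k$ and $\Omega\le24\nu^2\delta/S$. Off this event, set $f=0$.

On the event, average over all choices of $k$ empty slabs. By Bonferroni's inequality, the mean measure of the union of their cores is at least

$$\frac{k\delta}2-\frac12\Big(\frac kN\Big)^2\Omega\ge\frac{k\delta}2-\frac{48k^2\delta}S\ge\frac{k}{8S}.$$

Take the first choice $(\vartheta_i,b_i)_{i\le k}$ that reaches this bound.

For $0<v<s$ and the first coordinate vector $e_1$, define

$$q_i(x)=2v\left(\frac4{\delta^2}\big(x^{(1)}+\vartheta_ix^{(2)}-b_i\big)^2+\frac{\|x-b_ie_1\|^2}{8d}\right).$$

This has the form required in (1), with center $b_ie_1$. Within the cube, it is at most $3v/4$ on core $i$ and at least $2v$ off slab $i$. Give these nodes weight $B$. Add a node of weight zero with $q_0(x)=v\|x+me_1\|^2/(m+\sqrt d)^2$, where $m$ is so large that $3v/4\le q_0\le v$ on the cube.

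The resulting network satisfies $f\ge B/2$ on the chosen cores. At every sample point, $0\le f\le BkK(2v)/K(v)$. A light tail lets us make the last bound arbitrarily small. If $s<\infty$, it is zero for $v=2s/3$. □

## IV. Proofs of the Theorems

We use the following inequality of Györfi *et al.* [8, Theorem 11.2]. If all functions in $\mathcal H$ are bounded in absolute value by $A$, then for $\delta>0$,

$$\boldsymbol P\big(\exists h\in\mathcal H:\|h\|_\mu>2\|h\|_n+\delta\big)\le3\,\boldsymbol EN_2\Big(\tfrac{\sqrt2}{24}\delta,\mathcal H,X_1^{2n}\Big)\exp\Big(-\frac{n\delta^2}{288A^2}\Big).\tag{15}$$

The suprema below range over Borel-parametrized families and are measurable on the completed probability space. Let $\mathcal N_n(\delta)$ be the supremum of $N_2(\delta,\mathcal F_n,x_1^{2n})$ over points in the support of $\mu$. Repeating points shows that it also bounds covering numbers on $n$ points.

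*Proof of Theorem 1:* 1) *Error decomposition.* Fix $\epsilon>0$. By Lemma 4, there is a network $g$ with $\|g-r\|_\mu\le\epsilon$. It belongs to $\mathcal F_n$ for all large $n$. Choose $M>0$ so that the truncation $Y^M$ of $Y$ to $[-M,M]$ satisfies $\boldsymbol E|Y-Y^M|^2\le\epsilon^2$. Put

$$\zeta=Y^M-\boldsymbol E[Y^M\mid X],\qquad Z=Y-g(X)-\zeta.$$

The variable $Z$ is the sum of $(r-g)(X)$ and the conditionally centered version of $Y-Y^M$. Thus $\boldsymbol EZ^2\le2\epsilon^2$. With $\langle\cdot,\cdot\rangle_n$ the empirical inner product, define the nonnegative variables

$$U_n=\sup_{h\in\mathcal F_n-g}\big(8\langle\zeta,h\rangle_n-\|h\|_n^2\big),\qquad V_n=\sup_{h\in\mathcal F_n-g}\big(\|h\|_\mu^2-8\|h\|_n^2\big).$$

The first is an offset process of the kind studied in [16]. For $h=\hat f_n-g$, (2) gives

$$\|h\|_n^2\le2\langle\zeta+Z,h\rangle_n+\eta_n\le2\langle\zeta,h\rangle_n+\tfrac12\|h\|_n^2+2\|Z\|_n^2+\eta_n.$$

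Hence $\|h\|_n^2\le U_n+8\|Z\|_n^2+4\eta_n$, and

$$\|\hat f_n-g\|_\mu^2\le V_n+8U_n+64\|Z\|_n^2+32\eta_n.\tag{16}$$

By the strong law, $\|Z\|_n^2\to\boldsymbol EZ^2$. As $\epsilon$ is arbitrary, strong consistency follows once $U_n,V_n\to0$ almost surely.

2) *Tail bounds.* Given the $X_j$, the $\zeta_j$ are independent and centered, and each lies in an interval of length $2M$. For $\tilde h$ depending only on the $X_j$, Hoeffding's lemma gives

$$\boldsymbol E\left[\exp\Big(\frac n{64M^2}\big(8\langle\zeta,\tilde h\rangle_n-\tfrac12\|\tilde h\|_n^2\big)\Big)\,\Big|\,X_1^n\right]\le1.$$

If $\|h-\tilde h\|_n\le\delta$, then

$$8\langle\zeta,h\rangle_n-\|h\|_n^2\le8\langle\zeta,\tilde h\rangle_n-\tfrac12\|\tilde h\|_n^2+16M\delta+\delta^2.$$

A union bound over a cover therefore yields

$$\boldsymbol P(U_n>t+16M\delta+\delta^2)\le\mathcal N_n(\delta)\,e^{-nt/(64M^2)}.\tag{17}$$

From (15) with $A=2B_n$,

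$$\boldsymbol P(V_n>2\delta^2)\le3\,\mathcal N_n(\delta/17)\,e^{-n\delta^2/(1152B_n^2)}.\tag{18}$$

Both bounds are summable in $n$ for all $t,\delta>0$, provided that

$$\frac{B_n^2}n\big(\log\mathcal N_n(\delta)+\log n\big)\to0\qquad\text{for every }\delta>0.\tag{19}$$

By the Borel–Cantelli lemma, it suffices to verify (19).

3) *Part a).* Condition (5) gives $k_nB_n^2\le n$ eventually. Lemma 3a) then gives $\log\mathcal N_n(\delta)=O(k_n\log n)$, and (19) follows.

For (6) we may assume $k_n\le n$, since the error never exceeds $4B_n^2$. Apply (16) with an arbitrary $g\in\mathcal F_n$ and $M=B_n$, so that $Z=(r-g)(X)$. Lemma 3a) gives

$$\log\mathcal N_n\big(B_n/(17n)\big)\le Ck_n\log n.$$

Integrate (17) with $\delta=B_n/n$, and (18) over $\delta\ge B_n/n$. This gives $\boldsymbol EU_n+\boldsymbol EV_n\le CB_n^2k_n\log n/n$. Taking expectations in (16) and using the triangle inequality proves (6).

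4) *Part b).* The minimum in (7) tends to infinity, so $k_nB_n^2\le n$ eventually. The minimum is then at least $\log B_n$, whence $B_n^2\log B_n/n\to0$. Considering $B_n\le n^{1/4}$ and $B_n>n^{1/4}$ separately, we get $B_n^2\log n/n\to0$.

For large $n$ we have $\|X\|\le R_n$ almost surely, and Lemma 3b) gives

$$\log\mathcal N_n(\delta)=O\big(k_n\log(n+\Lambda_n)\big).$$

For the other term of the minimum we use [14, Lemma 2b)]. For $\epsilon<1/4$ and points of norm at most $R$, it bounds the empirical $L_1$ covering number of the networks in $\mathcal F(k,L,R,B)$ with exactly $k$ nodes by

$$2^k\Big(\frac{4B}\epsilon+1\Big)^k\Big(\frac{16eB}{\epsilon K(4R^2L)}\Big)^{2k(d^2+d+2)}.$$

After truncation to $[-B,B]$, an $L_1$ cover of radius $\delta^2/(2B)$ is an $L_2$ cover of radius $\delta$. Summing over $k\le k_n$ gives $\log\mathcal N_n(\delta)=O(k_n(\log B_n+\Lambda_n))$. Thus (7) implies (19). □

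*Proof of Theorem 2:* Take

$$S=\lceil2n/\log n\rceil,\qquad D=\lceil\sqrt n\rceil,\qquad k=\min\{k_n-1,\lfloor S/192\rfloor\}.$$

Then $e^{-n/S}\ge n^{-1/2}$, so (14) holds. Also $2nD/S^2\to0$. For large $n$, Lemma 6 with $B=B_n$ and $\eta=\eta_n$ supplies a network that satisfies (2), because $Y=0$. Its lower bound $B_n^2k/(32S)$ gives (8).

If every ERM is weakly universally consistent, (8) forces $B_n^2\min\{1,k_n\log n/n\}\to0$. Since $B_n\to\infty$, this is (5). Theorem 1a) supplies the remaining implications. □

*Proof of Theorem 3:* Condition (9) is equivalent to

$$\frac{k_n}n\to0\quad\text{and}\quad\frac{B_n^2k_n}n\log\frac n{k_n}\to0.\tag{20}$$

Indeed, (20) gives $n/k_n\ge B_n^2$ eventually, and hence (9). Conversely, (9) says that $n/k_n=\omega_nB_n^2\log B_n$ with $\omega_n\to\infty$. Substitution gives (20).

1) *Necessity.* The kernels in question have light tails. Take

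$$D=1,\qquad k=\min\{k_n-1,\lfloor n/1000\rfloor\},\qquad t=n/k,\qquad S=\lceil2n/\log t\rceil.$$

Since $t\ge1000$, we have $S\ge2kt/\log t\ge192k$ and $Se^{-n/S}\ge2k\sqrt t/\log t\ge2k$. For uniform $X$ and $Y=0$, Lemma 6 gives an ERM whose squared error is at least $B_n^2k\log(n/k)/(96n)$ with probability at least $1/24$. If this bound tends to zero, then $k/n\to0$. Hence $k=k_n-1$ eventually, and (20) holds.

2) *Sufficiency: the term $U_n$.* We use (16) again. Fix $\delta>0$ and scan $2n$ points from left to right. Start a new block whenever $f$ differs by more than $\delta$ from its value at the start of the current block. By Lemma 5 this happens at most $m=\lceil CB_nk_n/\delta\rceil$ times. Rounding the starting values to multiples of $\delta$ gives, for large $n$,

$$\mathcal N_n(2\delta)\le(2en/m)^m(2B_n/\delta+2)^{m+1}.$$

By (9), $m\log B_n=o(n)$. Thus $\log\mathcal N_n(2\delta)=o(n)$, and (17) gives $U_n\to0$ almost surely.

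3) *Sufficiency: the term $V_n$.* Let $\Delta_n\ge0$ be the supremum of $\mu(I)-8\mu_n(I)$ over unions $I$ of at most $k_n$ intervals. These sets have VC-dimension $2k_n$, so for $k_n\le n$ they have at most $(en/k_n)^{2k_n}$ traces on $2n$ points. Applying (15) to the functions $B_n\mathbf 1_I$ gives

$$\boldsymbol P(B_n^2\Delta_n>2\delta^2)\le3(en/k_n)^{2k_n}e^{-n\delta^2/(288B_n^2)}.$$

This is summable by (20), because $k_n\log(en/k_n)\ge\log n$. Hence $B_n^2\Delta_n\to0$ almost surely.

Let $\psi\ge0$ be a step function, and let $n_\psi(t)$ count the component intervals of $\{\psi>t\}$. Grouping these intervals $k_n$ at a time gives

$$\mu(\psi>t)-8\mu_n(\psi>t)\le\big(1+n_\psi(t)/k_n\big)\Delta_n.$$

Every component after the first begins with an upward crossing of level $t$. Therefore $\int_0^\infty n_\psi(t)\,dt\le\sup\psi+\operatorname{TV}(\psi)$. Integration over $0<t<\sup\psi$ yields

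$$\int\psi\,d\mu-8\int\psi\,d\mu_n\le\big(2\sup\psi+\operatorname{TV}(\psi)/k_n\big)\Delta_n.\tag{21}$$

A nonnegative function of bounded variation is a uniform limit of nonnegative step functions of no larger variation, with singletons allowed as steps. So (21) holds for all such functions.

For $h\in\mathcal F_n-g$ we have $h^2\le4B_n^2$, and Lemma 5 gives $\operatorname{TV}(h^2)\le CB_n^2k_n$. Taking $\psi=h^2$ in (21), we obtain $V_n\le CB_n^2\Delta_n\to0$ almost surely. Strong universal consistency follows from (16). □

*Proof of Proposition 1:* The kernel is decreasing, since $K'(v)=e^{-v}(\frac12\cos v-\frac12\sin v-1)<0$. For $\omega\in2\pi\mathbb N$ and $b>0$, consider the node

$$q_b(x)=\frac{\omega^2}{4b}\Big\|x+\frac{2b}\omega e_1\Big\|^2=b+\omega x^{(1)}+\frac{\omega^2}{4b}\|x\|^2.$$

Take two nodes, with $b=2\pi m$ and $b=2\pi m+\pi$, and with weights $e^{-\pi}$ and $-1$, respectively. As $m\to\infty$, the network converges uniformly on the cube to $F(\omega x^{(1)})$, where

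$$F(z)=\frac{2\sin z}{e^\pi(2+\sin z)+2-\sin z}.$$

For every $\omega\in2\pi\mathbb N$, this limit has squared $L_2(\mu)$ norm $c_*=(2\pi)^{-1}\int_0^{2\pi}F^2>0$. By Dirichlet's simultaneous approximation theorem, there is a smallest such $\omega$ with $F(\omega X_j^{(1)})^2<\eta_n$ for all $j\le n$. Take the smallest $m$ for which the network satisfies $\|f\|_n^2\le\eta_n$ and $\|f\|_\mu^2\ge c_*/2$. This defines an ERM that is not weakly consistent. □

## V. Conclusion

For regular, light-tailed kernels and $d\ge2$, the single condition $k_nB_n^2\log n/n\to0$ decides whether all empirical risk minimizers over unrestricted NRBF networks are universally consistent. For the kernels of Theorem 3 in dimension one, $\log B_n$ takes the place of $\log n$. By (8), the estimation term in (6) also has the right order when $d\ge2$, the tail is light and $k_n\log n\le n$.

The converses concern the least favorable minimizer, with an arbitrarily small positive tolerance when $K$ has unbounded support. A particular rule for selecting a minimizer may be consistent under weaker conditions. That question remains open, as does the exact threshold for kernels with polynomial decay, for which we have proved only sufficiency.
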